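\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\w}{\boldsymbol{w}}

\title{A Short Proof of the Linear Convergence of FedOSAA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedOSAA is a federated learning method in which each client ends its local training with one Anderson acceleration step. Feng, Laiu and Strohmer analyzed it for smooth and strongly convex losses by a descent argument, assuming that a rate parameter $\rho^t$ is positive. We replace this argument by one distance estimate and one scalar inequality. The proof treats quadratic and general losses together, needs no property of the Anderson step, and applies from any starting point. It also gives a better rate: if $\rho^t>0$, the optimality gap shrinks by a factor of at least four. The original statement has two errors in its constants, and we give counterexamples to both. Our bound implies the corrected statement in full, as well as the printed rate for every value of the strong convexity constant at which that rate is valid.
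\end{abstract}

\section{Introduction}

In federated learning (FL), $K$ clients and a server cooperate to solve
\[
\min_{\w\in\mathbb{R}^d} f(\w)={\textstyle\sum_{k=1}^K}\frac{N_k}{N}f_k(\w),
\qquad N={\textstyle\sum_{k=1}^K}N_k,
\]
where client $k$ holds $N_k$ data points and the loss $f_k$. Throughout, the losses are $\beta$-smooth and $\mu$-strongly convex. We write $\w^*$ for the minimizer of $f$, and set $f^*=f(\w^*)$ and $\kappa=\beta/\mu$.

Many FL methods let each client approximately minimize its own loss, after a linear correction that makes its gradient agree with the global one. In FedOSAA, due to Feng, Laiu and Strohmer~\cite{fedosaa}, the local solver is a few gradient steps followed by one step of Anderson acceleration (AA). Their main result \cite[Theorems 4 and 5]{fedosaa} states that $f(\w^t)-f^*$ contracts by the factor $1-\rho^t/(2\mu)$ whenever $0<\rho^t<1$, provided that the losses are quadratic or $\w^0$ is near $\w^*$. The parameter $\rho^t$, recalled in \eqref{eq:rho}, depends on the accuracy of the local solves.

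This statement needs two corrections. First, the smoothness constant in the definition of $\rho^t$ is printed as $L$, which elsewhere denotes the number of local steps. The proof in \cite{fedosaa} uses $\beta$, and so do we. Second, the last step of that proof applies $\|\nabla f\|^2\ge 2\mu(f-f^*)$ with $2\mu$ inverted. The factor that the argument establishes is $1-2\mu\rho^t$, and the printed factor can be negative.

Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem, with fewer hypotheses and with the factor $1-2\mu\rho^t$ improved to $\frac14(1-2\beta\rho^t)^2$. Appendix~\ref{app:main} contains the entire proof.
\item We show that the printed factor $1-\rho^t/(2\mu)$ is valid for every $\mu\ge\frac12$ and has a counterexample for every $\mu<\frac12$.
\item As a complement, which the main proof does not use, we bound the accuracy of the AA step directly. This yields local linear convergence without a hypothesis on $\rho^t$, for all $\kappa$ at which that hypothesis can hold.
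\end{itemize}

\section{Related Work and Algorithm}

\subsection{Gradient-Corrected Local Methods}

At the iterate $\w^t$, client $k$ works with the corrected loss
\[
f_k^t(\w):=f_k(\w)+\langle\nabla f(\w^t)-\nabla f_k(\w^t),\w\rangle .
\]
It has the same Hessian as $f_k$, and $\nabla f^t_k(\w^t)=\nabla f(\w^t)$. This is the subproblem of DANE~\cite{dane} without the proximal term.

Two ways of analyzing such methods are relevant here. One estimates the decrease of $f$ along each local step, as in \cite[Section 5]{dane}, \cite[Theorem 3]{aide} and \cite{fedosaa}. The other estimates the distance to $\w^*$ by comparing local and global Hessians. It was used for quadratic losses with exact solves in \cite{dane} and with inexact solves in \cite[Theorem 1]{aide}. Fan, Guo and Wang \cite[Theorem 3.1]{cease} used it for general losses with exact solves. We follow the second route, and Lemma~\ref{lem:dist} below is an inexact version of their contraction. What we add is the observation that this contraction already dominates the descent rate of \cite{fedosaa}.

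\subsection{The FedOSAA Iteration}

As in the analysis of \cite{fedosaa}, FedOSAA means the SVRG variant with full-batch gradients. Starting at $\w^t_{k,0}=\w^t$, client $k$ computes
\[
\w^t_{k,\ell+1}=\w^t_{k,\ell}-\eta\nabla f^t_k(\w^t_{k,\ell}),\qquad \ell=0,\dots,L-1 .
\]
It forms the matrices $S^t_k,Y^t_k\in\mathbb{R}^{d\times L}$ with respective columns
\[
s_\ell=\w^t_{k,\ell+1}-\w^t_{k,\ell},\qquad
y_\ell=\nabla f^t_k(\w^t_{k,\ell+1})-\nabla f^t_k(\w^t_{k,\ell}).
\]
Let $z^t_k$ minimize $\|\nabla f(\w^t)-Y^t_kz\|$ over $z\in\mathbb{R}^L$. The AA step and the aggregation are
\begin{equation}\label{eq:alg}
\w^t_k=\w^t-\eta\nabla f(\w^t)-(S^t_k-\eta Y^t_k)z^t_k,
\qquad
\w^{t+1}={\textstyle\sum_k}\frac{N_k}{N}\w^t_k .
\end{equation}
The method stops if $\nabla f(\w^t)=0$. Norms are Euclidean for vectors and spectral for matrices.

\section{Theoretical Analysis}

We split the standing hypotheses of \cite{fedosaa} into two groups. The convergence theorem needs only the first.

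\begin{assumption}\label{as:main}
Each $f_k$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_k(\w)\preceq\beta I$ for all $\w$, where $0<\mu\le\beta$.
\end{assumption}

\begin{assumption}\label{as:aa}
Each $\nabla^2 f_k$ is $M$-Lipschitz, $0<\eta<1/\beta$, and every $S^t_k$ has full column rank and condition number at most $C$.
\end{assumption}

\subsection{Convergence Analysis}\label{sec:conv}

The relative residuals and the rate parameter of \cite{fedosaa} are
\begin{equation}\label{eq:rho}
\delta^t_k:=\frac{\|\nabla f^t_k(\w^t_k)\|}{\|\nabla f(\w^t)\|},
\qquad
\rho^t:=\min_k\left[\frac{(1-\delta^t_k)^2}{\beta}-\frac{(1+\delta^t_k)\delta^t_k}{\mu}-\frac{\beta(1+\delta^t_k)^2}{2\mu^2}\right].
\end{equation}
We also set
\[
q^t:=\kappa\big(1+\max_k\delta^t_k\big)-1\ \ge\ 0 .
\]

\begin{lemma}\label{lem:dist}
Under Assumption~\ref{as:main}, $\|\w^{t+1}-\w^*\|\le q^t\,\|\w^t-\w^*\|$.
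\end{lemma}

\begin{theorem}[Quadratic and general loss]\label{thm:main}
Under Assumption~\ref{as:main}, for any starting point and every $t$,
\begin{equation}\label{eq:main}
f(\w^{t+1})-f^*\le\tfrac14(1-2\beta\rho^t)^2\,\big(f(\w^t)-f^*\big).
\end{equation}
If $\rho^t>0$, the factor in \eqref{eq:main} is less than $\frac14$ and at most $1-2\mu\rho^t$. If also $4\mu\beta\ge1$, in particular if $\mu\ge\frac12$, it is at most $1-\rho^t/(2\mu)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:main}. The link between them is the inequality
\begin{equation}\label{eq:key}
2\beta\rho^t\le 2-(1+q^t)^2 .
\end{equation}
It also shows how restrictive the hypothesis $\rho^t>0$ is: it forces $\kappa(1+\delta^t_k)<\sqrt2$ for every client.

\subsection{The Size of $\delta^t_k$}\label{sec:delta}

Theorem~\ref{thm:main} depends on the local solver only through $\delta^t_k$. For the AA step, this number is controlled by the optimization gain~\cite{evans}
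\[
\theta^t_k:=\|\nabla f(\w^t)-Y^t_kz^t_k\|\,/\,\|\nabla f(\w^t)\| .
\]
The proof of \cite[Lemma 3]{fedosaa} derives an upper bound of this kind from the theory of the alternating Anderson--Picard method~\cite{aap}. For completeness we prove it directly, with $1-\eta\mu$ in place of $\sqrt{1-\eta\mu}$.

\begin{lemma}\label{lem:aa}
Under Assumptions~\ref{as:main} and~\ref{as:aa}, let $c=2MCL^{3/2}\eta/\mu+9M/(2\mu^2)$, which can be taken to be zero for quadratic losses. If $c\|\nabla f(\w^t)\|\le1$, then
\[
\delta^t_k\le(1-\eta\mu)\,\theta^t_k+c\,\|\nabla f(\w^t)\|
\qquad\text{and}\qquad
\theta^t_k\le\frac{\kappa-1}{\kappa+1}.
\]
\end{lemma}

\begin{corollary}\label{cor:local}
Under Assumptions~\ref{as:main} and~\ref{as:aa}, suppose that $\kappa<(1+\sqrt5)/2$, so that $\lambda_0:=2\kappa^2/(\kappa+1)-1\in[0,1)$. If $\lambda_0\le\lambda<1$ and $\kappa c\beta\|\w^0-\w^*\|\le\lambda-\lambda_0$, then
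\[
\|\w^{t+1}-\w^*\|\le\lambda\,\|\w^t-\w^*\|\qquad\text{for all }t .
\]
\end{corollary}

Since $\sqrt2<(1+\sqrt5)/2$, this covers every $\kappa$ for which $\rho^t$ can be positive. The proofs are in Appendix~\ref{app:aa}.

\section{Examples}

One family of problems shows that both corrections to the statement in \cite{fedosaa} are needed. Take $d=L=1$, $K=2$, $N_1=N_2$, $\beta>\mu$, $0<\eta<1/\beta$, and
\[
f_1(w)=\tfrac{\mu}{2}w^2,\qquad f_2(w)=\tfrac{\beta}{2}w^2 .
\]
Start at any $w^0\neq0$, as close to $w^*=0$ as desired. Here $Y^t_k=f_k''S^t_k$, so \eqref{eq:alg} gives $w^t_k=w^t-f'(w^t)/f_k''$. Therefore
\[
\delta^t_k=0,\qquad
\rho^t=\frac1\beta-\frac{\beta}{2\mu^2},\qquad
w^{t+1}=-\frac{(\kappa-1)^2}{4\kappa}\,w^t .
\]
Each $S^t_k$ is a nonzero scalar, so Assumptions~\ref{as:main} and~\ref{as:aa} hold.

\paragraph{The factor $1-\rho^t/(2\mu)$.}
Fix $\mu<\frac12$. As $\beta$ grows from $\mu$ to $\sqrt2\mu$, the value $\rho^t$ decreases continuously from $1/(2\mu)>1$ to $0$. Some $\beta$ thus gives $2\mu<\rho^t<1$, and the printed bound would imply $f(w^{t+1})<f^*$. For example, $\mu=\frac14$ and $\beta=\frac5{16}$ give $\rho^t=0.7$ and a printed factor of $-0.4$.

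\paragraph{The symbol $L$ in $\rho^t$.}
Take $\mu=1$ and $\beta=9$. With the number of local steps $L=1$ in place of $\beta$, formula \eqref{eq:rho} would give $\rho^t=\frac12$ and predict convergence. In fact $w^{t+1}=-\frac{16}{9}w^t$. This also shows that Corollary~\ref{cor:local} needs some restriction on $\kappa$.

\section{Conclusion}

The convergence theorem for FedOSAA follows from comparing the gradient of each corrected loss at the local output and at the global minimizer. This removes the descent calculation and the locality assumption, and it improves the rate. The argument applies to any local solver. Like the original theorem, it gives convergence only for well-conditioned problems. For large $\kappa$, the last example shows that a further hypothesis, such as similarity of the local Hessians, is necessary.

\begin{thebibliography}{9}

\bibitem{fedosaa}
X.~Feng, M.~P.~Laiu, and T.~Strohmer.
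FedOSAA: Improving federated learning with one-step Anderson acceleration.
In \emph{Conference on Parsimony and Learning}, PMLR 280:985--1006, 2025.
Statements and numbering refer to arXiv:2503.10961.

\bibitem{dane}
O.~Shamir, N.~Srebro, and T.~Zhang.
Communication-efficient distributed optimization using an approximate Newton-type method.
In \emph{International Conference on Machine Learning}, 2014. arXiv:1312.7853.

\bibitem{aide}
S.~J.~Reddi, J.~Kone\v{c}n\'y, P.~Richt\'arik, B.~P\'oczos, and A.~Smola.
AIDE: Fast and communication efficient distributed optimization.
arXiv:1608.06879, 2016.

\bibitem{cease}
J.~Fan, Y.~Guo, and K.~Wang.
Communication-efficient accurate statistical estimation.
\emph{Journal of the American Statistical Association}, 118, 2023.
Numbering refers to arXiv:1906.04870.

\bibitem{evans}
C.~Evans, S.~Pollock, L.~G.~Rebholz, and M.~Xiao.
A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically).
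\emph{SIAM Journal on Numerical Analysis}, 58(1):788--810, 2020.

\bibitem{aap}
X.~Feng, M.~P.~Laiu, and T.~Strohmer.
Convergence analysis of the alternating Anderson--Picard method for nonlinear fixed-point problems.
arXiv:2407.10472, 2024.

\bibitem{jrs}
X.~Jiang, A.~Rodomanov, and S.~U.~Stich.
Federated optimization with doubly regularized drift correction.
In \emph{International Conference on Machine Learning}, 2024. arXiv:2404.08447.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:conv}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
The Hessians of $f^t_k$ and $f$ lie between $\mu I$ and $\beta I$, so $\nabla f^t_k-\nabla f$ is $(\beta-\mu)$-Lipschitz. This map vanishes at $\w^t$ and equals $\nabla f^t_k(\w^*)$ at $\w^*$. Strong convexity of $f^t_k$ therefore gives
\begin{align*}
\mu\|\w^t_k-\w^*\|
&\le\|\nabla f^t_k(\w^t_k)-\nabla f^t_k(\w^*)\|\\
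&\le\delta^t_k\|\nabla f(\w^t)\|+(\beta-\mu)\|\w^t-\w^*\|
\ \le\ \mu q^t\|\w^t-\w^*\|,
\end{align*}
where the last step uses $\|\nabla f(\w^t)\|\le\beta\|\w^t-\w^*\|$. Average over $k$ and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\delta=\max_k\delta^t_k$ and $q=q^t$, so that $1+q=\kappa(1+\delta)$. By \eqref{eq:rho},
\[
2\beta\rho^t\le2\big[(1-\delta)^2-\kappa\delta(1+\delta)\big]-(1+q)^2 .
\]
Since $\kappa\ge1$, the bracket is at most $1-3\delta\le1$. This proves \eqref{eq:key}, that is, $0\le q(2+q)\le1-2\beta\rho^t$. As $4\kappa\le4(1+q)\le(2+q)^2$, we obtain
\[
\kappa q^2\le\tfrac14(1-2\beta\rho^t)^2 .
\]
Now \eqref{eq:main} follows from smoothness, Lemma~\ref{lem:dist} and strong convexity:
\[
f(\w^{t+1})-f^*\le\tfrac\beta2\|\w^{t+1}-\w^*\|^2\le\tfrac\beta2q^2\|\w^t-\w^*\|^2\le\kappa q^2\big(f(\w^t)-f^*\big).
\]
If $\rho^t>0$, then $1-2\beta\rho^t\in[0,1)$, so the factor in \eqref{eq:main} is less than $\frac14$ and at most $1-2\beta\rho^t$. The remaining claims hold because $2\beta\ge2\mu$, and $2\beta\ge1/(2\mu)$ when $4\mu\beta\ge1$.
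\end{proof}

\section{Proofs of Section~\ref{sec:delta}}\label{app:aa}

\begin{proof}[Proof of Lemma~\ref{lem:aa}]
As in \cite{aap}, we compare the secant data with the Hessian at $\w^t$. Drop the indices from $S,Y,z,\theta$, and set
\[
g=\nabla f(\w^t),\qquad A=\nabla^2f_k(\w^t),\qquad E=Y-AS,\qquad p=g-Yz .
\]
Since $Yz$ is an orthogonal projection of $g$, we have $\|Yz\|\le\|g\|$ and $\|p\|=\theta\|g\|\le\|g\|$.

Let $A_\ell$ be the mean of $\nabla^2f_k$ on the segment from $\w^t_{k,\ell}$ to $\w^t_{k,\ell+1}$. Then $y_\ell=A_\ell s_\ell$ and $s_{\ell+1}=(I-\eta A_\ell)s_\ell$, so $\|s_\ell\|\le\|s_0\|=\eta\|g\|$. All the segments thus lie within $L\eta\|g\|$ of $\w^t$, and $\|A_\ell-A\|\le ML\eta\|g\|$. With $\varepsilon=MCL^{3/2}\eta\|g\|\le\mu/2$, it follows that
\[
\|Ez\|\le ML\eta\|g\|\sum_\ell|z_\ell|\,\|s_\ell\|
\le ML^{3/2}\eta\|g\|\,\|S\|\,\|z\|\le\varepsilon\|Sz\| .
\]
Hence $\mu\|Sz\|\le\|ASz\|\le\|Yz\|+\|Ez\|\le\|g\|+\frac\mu2\|Sz\|$, which gives $\|Sz\|\le2\|g\|/\mu$.

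By \eqref{eq:alg}, the local step is $v:=\w^t_k-\w^t=-Sz-\eta p$. It satisfies $\|v\|\le3\|g\|/\mu$ and $g+Av=(I-\eta A)p+Ez$. Taylor's formula now yields
\[
\|\nabla f^t_k(\w^t_k)\|\le\|g+Av\|+\tfrac M2\|v\|^2
\le(1-\eta\mu)\theta\|g\|+\frac{2\varepsilon}{\mu}\|g\|+\frac{9M}{2\mu^2}\|g\|^2,
\]
which is the first claim. For the second, the range of $Y$ contains $y_0=-\eta A_0g$, so
\[
\theta\|g\|\le\Big\|\Big(I-\frac{2}{\beta+\mu}A_0\Big)g\Big\|\le\frac{\kappa-1}{\kappa+1}\|g\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Suppose that $\|\w^t-\w^*\|\le\|\w^0-\w^*\|$, as holds for $t=0$. Then $c\|\nabla f(\w^t)\|\le(\lambda-\lambda_0)/\kappa\le1$, and Lemma~\ref{lem:aa} gives
\[
q^t\le\kappa\Big(1+\frac{\kappa-1}{\kappa+1}\Big)-1+(\lambda-\lambda_0)=\lambda .
\]
Lemma~\ref{lem:dist} gives the claim at step $t$ and the induction hypothesis at step $t+1$.
\end{proof}

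\section{Connection to Earlier Proofs}

The proof in \cite[Appendix B]{fedosaa} expands $f(\w^t_k)$ around $\w^t$ and estimates three terms, one for each summand of $\rho^t$. It uses co-coercivity, upper and lower bounds on $\|\nabla f^t_k(\w^t_k)-\nabla f^t_k(\w^t)\|$, a bound on the step length, and a bound on a cross term. It then converts the decrease into a rate by gradient domination. The lower bound requires $\delta^t_k\le1$, which is imported from \cite{aap}. This is where Assumption~\ref{as:aa} and the locality hypothesis enter. Inequality \eqref{eq:key} shows that this import is unnecessary even in that proof, but the other estimates would remain. Appendix~\ref{app:main} replaces them by the single estimate of Lemma~\ref{lem:dist}.

The earlier distance estimates cited above do not cover the theorem as they stand. Those of \cite{dane} and \cite[Theorem 1]{aide} concern quadratic losses, and that of \cite{cease} assumes exact solves. The guarantees for inexact solves in \cite{jrs} use a proximal term proportional to the Hessian dissimilarity, which FedOSAA does not have. When every $\delta^t_k$ is zero, Lemma~\ref{lem:dist} reduces to the unregularized contraction of \cite{cease}, with $\beta-\mu$ as the bound on the Hessian dissimilarity.

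\end{document}
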